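# Two species $k$-body embedded Gaussian unitary ensembles: a tenth moment barrier to the $q$-normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the averaged eigenvalue density of the two species embedded Gaussian unitary ensemble can be brought to the $q$-normal form by tuning its $k+1$ channel variances. The rank $k$ is large, with $k^2$ comparable to the effective particle numbers of both species. For every $q\in(0,1)$ there are ensembles, with parameter tending to $q$, whose moments up to order nine are exactly $q$-normal at finite size. The tenth moment cannot be added: one of the sixth, eighth and tenth moments is in error by at least $c/k$. This order is optimal, and these three errors control those of all higher moments. The bound is proved for every $q$ when the channel weights are concentrated or one-sided, and for arbitrary variances when $q$ is close to 1. Near $q=1$ we also construct ensembles that match nine moments exactly and yet stay a fixed distance from every $q$-normal. The results hold for fermions at any filling and for bosons at bounded density.

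## I. Introduction

Embedded ensembles describe finite many-particle systems by a random $k$-body interaction acting in an $m$-particle space. Mon and French [1] found that their eigenvalue density changes from Gaussian to semi-circle as $k$ grows. The interpolating $q$-normal form, which arises for quantum spin glasses [2] and the SYK model, was identified for embedded ensembles by Vyas and Kota [3]. Tall and Tomsovic [4] recently obtained all the limiting moments for one species with $k^2/m$ fixed.

For two species, such as protons and neutrons, the interaction has $k+1$ channels with free variances. Vyas and Kota [5] fixed $q$ from the fourth moment and found the sixth moment within about 1% of its $q$-normal value in their examples. They concluded that the form holds generally and proposed the eighth moment as a further check. The review [6] rests the two species result on the same evidence.

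Sums of operators with unequal crossing weights are known to give mixed $q$-Gaussian laws [7–9]. For the SYK model, García-García, Jia and Verbaarschot [10] showed that the first correction to the $q$-normal moments counts triangles of crossing chords. In the two species ensemble both effects are present, and they can have opposite signs. The question here is how far one can be made to cancel the other.

We show that they can cancel exactly in the sixth and eighth moments together. In three settings we show that they cannot also cancel in the tenth:

- concentrated channel weights, which include the variance choices of [5];
- one-sided channel weights;
- arbitrary channel weights, when $q$ is close to 1 and the two species have comparable size.

In these settings ten moments decide whether the density tends to a $q$-normal. Near $q=1$, eight moments do not. Criteria of this kind, involving finitely many moments, are familiar from quasi-random graphs [11] and from the fourth moment theorem in a fixed $q$-Brownian chaos [12]. Neither applies to the present ensemble.

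Section II gives definitions and an expansion used throughout. Section III derives the moments with their $1/k$ corrections. Section IV treats concentrated weights, and Section V removes the concentration assumption in the other two settings. Section VI extends the results to bosons, and Section VII gives conclusions.

## II. Preliminaries

### A. Definition of the ensemble

Species $1$ has $m_1$ fermions in $N_1$ single particle (sp) states, and species $2$ has $m_2$ fermions in $N_2$ sp states. The Hamiltonian of [5] is

$$
H=\sum_{i+j=k}\ \sum_{\alpha,\beta,\alpha',\beta'}V_{\alpha\alpha':\beta\beta'}(i,j)\,A^\dagger_\alpha(i)A_\beta(i)\,A^\dagger_{\alpha'}(j)A_{\beta'}(j).
$$

Here $A^\dagger_\alpha(i)$ creates a normalized state of $i$ particles of the first species, and $A^\dagger_{\alpha'}(j)$ creates one of $j$ particles of the second. The $V(i,j)$ are independent GUEs with entry variances $v^2(i,j)\ge0$, not all zero.

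For one species, $\sum_{\alpha,\beta}A_\alpha^\dagger A_\beta A_\beta^\dagger A_\alpha$ is the scalar $\Lambda(N,m,i)=\binom mi\binom{N-m+i}{i}$. Channel $i$ therefore carries a fraction

$$
w_i\propto v^2(i,k-i)\,\Lambda(N_1,m_1,i)\,\Lambda(N_2,m_2,k-i) \tag{1}
$$

of the spectral variance. We call the probability vector $w$ the *profile*. Every profile is realized by some choice of variances. The symbol $\mathbb E$ denotes the average over independent copies of the variable $x$ that equals $i/k$ with probability $w_i$.

For each species define the effective particle number $M=m(1-m/N)$. **Throughout we assume**

$$
a=k^2/M_1\in[a_-,a_+],\qquad b=k^2/M_2\in[a_-,a_+], \tag{2}
$$

where $0<a_-<a_+<\infty$ are fixed and $k$ is large. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $a_\pm$ and the order of the moment. The notation $\asymp$ means equality up to such constants.

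### B. Chord diagrams and the $q$-normal

Draw a pairing $\pi$ of $2n$ points as $n$ chords of a circle. Its crossing graph $G_\pi$ has the chords as vertices and the crossing pairs as edges. Write $e(G)$ and $\triangle(G)$ for the numbers of edges and triangles of a graph $G$.

The standardized $q$-normal has vanishing odd moments and even moments $\sum_\pi q^{e(G_\pi)}$ [13]. Let $\mu_{2n}$ be the moments of the standardized, ensemble averaged density of $H$. Its odd moments also vanish. Put

$$
q=\mu_4-2,\qquad \Delta_{2n}=\mu_{2n}-\sum_\pi q^{e(G_\pi)},\qquad D=\max\{|\Delta_6|,|\Delta_8|,|\Delta_{10}|\}.
$$

We use $[\ell]=1+q+\dots+q^{\ell-1}$ and $[\ell]!=[1][2]\cdots[\ell]$.

### C. Expansion of graph averages

For a symmetric kernel $K$ and a simple graph $G$, let $t(G,K)=\mathbb E\prod_{uv\in G}K(x_u,x_v)$. Suppose that $x$ lies in a bounded interval and has variance $\lambda$. Suppose also that $\mathbb EK=1$ and that $K$ has bounded derivatives up to second order. Hoeffding's decomposition is

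$$
K(x,y)=1+g(x)+g(y)+U(x,y),\qquad \mathbb Eg=0,\quad \mathbb E_yU(x,y)=0 .
$$

Put $\gamma^2=\mathbb Eg^2$ and $\rho(x)=\mathbb E_y|x-y|$. Then $|g|\le C\rho$, $|U(x,y)|\le C\rho(x)\rho(y)$ and $\mathbb E\rho^2\le2\lambda$.

Expand $t(G,K)$ by choosing one of the four summands on each edge. A factor $g(x_u)$ puts a *$g$-leg* at $u$. A factor $U$ puts a leg at both ends of its edge. Call a vertex *active* if it has a leg.

A term vanishes if some vertex has exactly one leg. Otherwise each active vertex contributes at most $C\lambda$, and at most $C\gamma\sqrt\lambda$ if it has a $g$-leg. The terms fall into four groups.

- Those whose only active vertex is $u$ sum to $\psi(\deg u)$, where $\psi(\ell)=\mathbb E(1+g)^\ell-1$.
- With two active vertices, both need a $g$-leg. These terms are $O(\gamma^2\lambda)$.
- With three, the term is either a triangle of $U$'s or is $O(\gamma\lambda^{5/2})$.
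- With four or more, it is $O(\lambda^4)$.

Thus, writing $K_3$ for the triangle,

$$
t(G,K)=1+\sum_u\psi(\deg u)+\triangle(G)\,t(K_3,U)+O\big(\lambda(\gamma^2+\lambda^3)\big). \tag{3}
$$

## III. Formulas for the moments with finite $(N_1,N_2)$

Consider first one species, and give chord $u$ a rank $i_u\le k$. Place $A^\dagger_\alpha A_\beta$ at its left end and $A^\dagger_\beta A_\alpha$ at its right end. Let $S_\pi$ be the normalized trace of the product, summed over all labels, and put $\Omega_\pi=S_\pi/\prod_u\Lambda(N,m,i_u)$. Wick's theorem gives

$$
\mu_{2n}=\sum_\pi\mathbb E\;\Omega^{(1)}_\pi(i_1,\dots,i_n)\,\Omega^{(2)}_\pi(k-i_1,\dots,k-i_n). \tag{4}
$$

We need $\Omega_\pi$ up to an error $O(k^{-2})$, uniformly in the ranks and the filling.

### A. A generating function

Each sp state in $\alpha$ or $\beta$ defines a line joining a creation operator to an annihilation operator. Give the $\alpha$-lines of each chord a *particle colour* and its $\beta$-lines a *hole colour*. There are $2n$ colours. Colour $c$ has $i_c$ lines, where $i_c$ is the rank of its chord.

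Sort the operators by sp state. The resulting sign is the parity of the number of crossings between lines of different sp states. Lines of one chord are nested, and two crossing chords give $4i_ui_v$ crossings, so the total number of crossings is even. The sign is therefore also the parity of the crossings between lines of the same sp state, and it factorizes over sp states. With $h=N-m$ we obtain

$$
S_\pi=\Big[\prod_ct_c^{\,i_c}\Big]\,P_1(t)^m\,P_0(t)^h , \tag{5}
$$

where the bracket extracts a coefficient. The polynomials $P_1$ and $P_0$ list, with signs, the sets of colours that can act on an occupied and on an empty sp state. They depend only on $\pi$ and have constant term 1.

The first operator to act on an occupied state must be an annihilator. Hence every nonconstant monomial of $P_1$ contains a particle colour, and the linear part of $P_1$ is the sum of the particle variables. The same holds for $P_0$ and the hole colours.

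Divide the particle variables by $m$ and the hole variables by $h$. Then

$$
P_1^mP_0^h=\exp\Big(\sum_ct_c+\Phi\Big),\qquad \Phi=\Phi_2+\Phi_3+\cdots .
$$

Since $M\le\min(m,h)$, the coefficients of the degree $r$ part $\Phi_r$ have absolute sum at most $C^rM^{1-r}$. Write $e^\Phi=\sum_\nu Z_\nu t^\nu$. Up to a factor that cancels in $\Omega_\pi$, Eq. (5) equals

$$
\widetilde S_\pi=\sum_\nu Z_\nu\,(i)_\nu,\qquad (i)_\nu=\prod_c i_c(i_c-1)\cdots(i_c-\nu_c+1). \tag{6}
$$

The number $(i)_\nu$ counts ordered selections without repetition. Bonferroni's inequalities therefore give

$$
(i)_\nu=\Big(1-\tfrac12\sum_ci_c\partial_c^2\Big)i^\nu+O(|\nu|^4k^{|\nu|-2}).
$$

By Eq. (2), $\sum_\nu|Z_\nu|(2k)^{|\nu|}$ is bounded, so these errors sum to $O(k^{-2})$. Taking the logarithm,

$$
\ln\widetilde S_\pi=\Phi_2(i)+\Phi_3(i)-\tfrac12\sum_ci_c\big[(\partial_c\Phi_2)^2+\partial_c^2\Phi_2\big]+O(k^{-2}). \tag{7}
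$$

The explicit part is a cubic polynomial in the ranks, and setting a rank to zero deletes its chord. The one-chord terms cancel in $\Omega_\pi$. Hence

$$
\ln\Omega_\pi=\sum_{u<v}L_{uv}(i_u,i_v)+\sum_{u<v<w}c_{uvw}\,i_ui_vi_w+O(k^{-2}), \tag{8}
$$

where each term depends only on the subdiagram of the chords it names.

Two noncrossing chords have $\Omega=1$, so their $L_{uv}$ can be absorbed in the error. For two crossing chords, cyclicity of the trace allows us to symmetrize $L_{uv}$. It consists of a bilinear term and cubic terms whose coefficients are $O(M^{-2})$.

### B. Coefficients from the one-body ensemble

Let $\phi_B$ be the coefficient of $\prod_{c\in B}t_c$ in $\Phi$. When all ranks equal 1, Eq. (6) is the sum of $\prod\phi_B$ over families of disjoint sets $B$. Its logarithm is

$$
\sum_{|B|=2,3}\phi_B-\tfrac12\sum_{|B|=|B'|=2,\ B\cap B'\ne\emptyset}\phi_B\phi_{B'}+O(M^{-3}).
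$$

The terms involving three distinct chords are precisely those that make up $c_{uvw}$ in Eq. (7). So, up to $O(M^{-3})$, $c_{uvw}$ is the rank one value of $\ln\Omega$ for the three chords, minus the values for the three pairs. Likewise, up to $O(M^{-2})$, the bilinear coefficient of $L_{uv}$ is the rank one value for the pair.

At rank one a chord is $\sum_AJ_A\otimes J_A+(m^2/N)\,1\otimes1$, where the $J_A$ generate $SU(N)$. They satisfy

$$
\sum_AJ_A^2=\mathcal C=M(N+1),\qquad \sum_AJ_AJ_BJ_A=(\mathcal C-N)J_B .
$$

Put $y=N/\mathcal C=M^{-1}+O(M^{-2})$. The normalized $SU(N)$ weights of $ABAB$ and $ABCBAC$ are $1-y$ and $(1-y)^2$. The diagram $ABCABC$ differs from $ABCBAC$ by a commutator, which is again a generator. That commutator contributes $-y(1-y)$, so $ABCABC$ has weight $(1-y)(1-2y)$.

Each chord is of $SU(N)$ type with weight $\omega=\mathcal C/(\mathcal C+m^2/N)=1-O(M^{-1})$. The full weights of the edge, the two-edge path and the triangle are therefore

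$$
1-\omega^2y,\qquad 1-2\omega^2y+\omega^3y^2,\qquad 1-3\omega^2y+2\omega^3y^2 .
$$

The other three-chord diagrams have an isolated chord, which factors out. It follows that the bilinear coefficient is $-M^{-1}+O(M^{-2})$. Up to $O(M^{-3})$, the coefficient $c_{uvw}$ is $-M^{-2}$ for a triangle and zero otherwise.

Now combine the two species in Eq. (4), and define

$$
W(x,y)=e^{-axy-b(1-x)(1-y)},\qquad T(x,y,z)=a^2xyz+b^2(1-x)(1-y)(1-z).
$$

**Proposition 1.** *Uniformly in the profile,*

$$
\mu_{2n}=\sum_\pi\mathbb E\Big[\prod_{uv\in G_\pi}Q(x_u,x_v)\Big(1-\frac1k\sum_{\text{triangles }uvw}T(x_u,x_v,x_w)\Big)\Big]+O(k^{-2}). \tag{9}
$$

*Here $k\ln(Q/W)$ is a symmetric cubic polynomial with bounded coefficients, independent of $n$ and of the profile.*

The triangle term is the counterpart of the SYK correction in [10].

## IV. Tenth moment barrier for concentrated profiles

### A. Lower bound

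Let $\lambda=\operatorname{Var}x$ be small, and put $\bar x=\mathbb Ex$ and $\bar T=T(\bar x,\bar x,\bar x)\ge a_-^2/4$. By Eq. (9), $q=\mathbb EQ+O(k^{-2})$. This is close to $W(\bar x,\bar x)$, so $q$ stays in a compact subset of $(0,1)$. We apply Eq. (3) to $K=Q/\mathbb EQ$.

First we need the sign of $t(K_3,U)$. Since $\partial_x\partial_y\ln K=-(a+b)+O(1/k)$, we can write

$$
K(x,y)=z(x)z(y)-L(x,y),\qquad L(x,y)=(x-\bar x)(y-\bar x)\chi(x,y).
$$

Here $z(x)=K(x,\bar x)/\sqrt{K(\bar x,\bar x)}$, and $\chi$ is uniformly Lipschitz with $c\le\chi\le C$. In particular $t(K_3,L)\asymp\lambda^3$.

Also $\mathbb E_yL=O(|x-\bar x|\lambda)$. Up to errors $O(\lambda^{3/2})$ in mean square norm, we then have $g=(\mathbb Ez)(z-\mathbb Ez)$ and $U=(z-\mathbb Ez)\otimes(z-\mathbb Ez)-L$. Hence $\|U+L\|_2\le C(\gamma^2+\lambda^{3/2})$, while $\|U\|_2,\|L\|_2\le C\lambda$. This gives

$$
t(K_3,U)=-t(K_3,L)+O(\lambda^2\gamma^2+\lambda^{7/2}).
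$$

Put

$$
\theta=t(K_3,L)+\bar T/k,\qquad \delta=\gamma^2+\theta,\qquad \epsilon=\sqrt\lambda+1/k .
$$

Evaluating the $1/k$ term of Eq. (9) at $\bar x$ costs $O(\sqrt\lambda/k)$. Equations (3) and (9) now yield

$$
\Delta_{2n}=\sum_\pi q^{e(G_\pi)}\Big[\sum_u\psi(\deg u)-\theta\,\triangle(G_\pi)\Big]+O(\epsilon\delta). \tag{10}
$$

To compare the two terms, cut a diagram along a chord $u$, as in the transfer matrix method [14]. Fix $u$ and all chords that do not cross it. The $\ell=\deg u$ remaining chords join $\ell$ points on one side to $\ell$ points on the other by an arbitrary permutation. Their mutual crossings are the inversions of this permutation, and all other crossings are independent of it.

Inversions have generating function $[\ell]!$. The weighted mean number of triangles through $u$ is therefore

$$
I(\ell)=q\frac{d}{dq}\ln[\ell]! .
$$

Each triangle has three vertices, so Eq. (10) becomes

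$$
\Delta_{2n}=\sum_{\ell=2}^{n-1}\mathcal A_{n\ell}\Big[\psi(\ell)-\frac\theta3I(\ell)\Big]+O(\epsilon\delta),\qquad \mathcal A_{n\ell}=\sum_\pi q^{e(G_\pi)}\#\{u:\deg u=\ell\}. \tag{11}
$$

A chord of degree $n-1$ is one of $n$ diameters. Hence $\mathcal A_{n,n-1}=nq^{n-1}[n-1]!>0$, and the system (11) is triangular.

Now take second differences in $\ell$. Those of $\psi$ are $\mathbb E[g^2(1+g)^\ell]$. Those of $I$, namely $r_\ell=I(\ell+2)-2I(\ell+1)+I(\ell)$, begin with

$$
r_0=\frac q{[2]},\qquad r_1=\frac{q^2(2+q)}{[2][3]},\qquad r_2=\frac{q^3(3+2q+q^2)}{[3][4]} .
$$

Define $e_\ell=\mathbb E[g^2(1+g)^\ell]-\theta r_\ell/3$. Up to $O(\epsilon\delta)$, the vector $(\Delta_6,\Delta_8,\Delta_{10})$ is a triangular transform of $(e_0,e_1,e_2)$, with diagonal $\mathcal A_{32},\mathcal A_{43},\mathcal A_{54}$. Thus

$$
|e_0|+|e_1|+|e_2|\le C(D+\epsilon\delta). \tag{12}
$$

To cancel all three errors, $r_0,r_1,r_2$ would have to be moments of a positive measure. They are not, because

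$$
(2+q)^2(1+q^2)-(3+2q+q^2)(1+q+q^2)=(1-q)^2(1+q)
$$

shows that $r_1^2>r_0r_2$. Quantitatively, with $\zeta=r_1/r_0=q(2+q)/[3]$,

$$
e_2-2\zeta e_1+\zeta^2e_0=\mathbb E\big[g^2(1+g-\zeta)^2\big]+\frac{q^3(1-q)^2}{3(1+q^2)[3]^2}\,\theta . \tag{13}
$$

Equations (12) and (13) give $\theta\le C(D+\epsilon\delta)$. The same bound follows for $\gamma^2=e_0+\theta r_0/3$. For small $\epsilon$ we conclude that $\delta\le CD$. In the other direction, Eq. (10) gives $|\Delta_{2n}|\le C_n\delta$, and $\delta\le C(\lambda+1/k)$. This proves the following.

**Theorem 1.** *Assume Eq. (2). There is $\eta>0$ such that, for all large $k$ and every profile with $\operatorname{Var}x\le\eta$,*

$$
D\ge c/k,\qquad |\Delta_{2n}|\le C_nD\quad\text{for every }n. \tag{14}
$$

*Moreover $D\le C(1/k+\operatorname{Var}x)$.*

The theorem covers the variances used in [5]. More generally, suppose $v^2(i,k-i)$ is within a bounded factor of a positive log-concave sequence. After removing that factor, Eq. (1) is $\binom ki$ times a log-concave sequence. The second differences of $\ln w_i$ are then at most $-2/k$.

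If $i_*$ is the mode, $w_{i_*\pm d}\,e^{d(d-1)/k}$ is therefore nonincreasing in $d\ge0$. This gives $\mathbb E(i-i_*)^2=O(k)$, and restoring the bounded factor preserves that estimate. So these ensembles have $D\asymp1/k$, and the order in Eq. (14) is optimal.

### B. Ensembles with exact sixth and eighth moments

Suppose $\Delta_6=\Delta_8=0$ and $\epsilon\to0$. Then $e_0,e_1=O(\epsilon\delta)$, which implies $\delta=O(\theta)$. Equations (11) and (13) give

$$
\Delta_{10}=\big(\Gamma(q)+o(1)\big)\theta+5q^4[4]!\;\mathbb E\big[g^2(1+g-\zeta)^2\big],\qquad \Gamma(q)=\frac{5q^7(1-q^2)^2}{3(1+q+q^2)} . \tag{15}
$$

By the Cauchy–Schwarz inequality, $\bar T\ge[a\bar x^2+b(1-\bar x)^2]^2=(\ln q)^2+o(1)$.

To construct such ensembles, fix a target $q\in(0,1)$ and note that $q<\zeta<1$. Choose limiting values $a>b>0$ with $e^{-(a+b)/4}=q$ and $e^{-(a-b)/4}<\zeta$. The ratio

$$
W(x,\tfrac12)/W(\tfrac12,\tfrac12)=e^{-(a-b)(x-1/2)/2}
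$$

then takes values $z_1<\zeta<z_2<1$ at two points $x_1,x_2\in(\frac12,1)$. Both values may be taken as close to $\zeta$ as we please.

Give weight $\omega_j/k$ to channel $\lfloor kx_j\rfloor$ for $j=1,2$, and the remaining weight to channel $\lfloor k/2\rfloor$. Uniformly for bounded $\omega_j\ge0$, we have $\lambda=O(1/k)$, $k\theta\to\bar T$ and

$$
ke_\ell\to\sum_{j=1}^2\omega_j(z_j-1)^2z_j^\ell-\bar Tr_\ell/3 .
$$

Thus $(k\Delta_6,k\Delta_8)$ converges locally uniformly to an invertible affine function of $(\omega_1,\omega_2)$. Its zero has positive coordinates because $z_1<r_1/r_0<z_2$. By Brouwer's theorem, $(\Delta_6,\Delta_8)$ has an exact zero nearby for all large $k$. At that zero, the last term of Eq. (15) is at most $C\max_j(z_j-\zeta)^2/k+o(1/k)$. We have proved:

**Theorem 2.** *Assume Eq. (2). Along any sequence with $k\to\infty$, $\operatorname{Var}x\to0$ and $\Delta_6=\Delta_8=0$,*

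$$
k\Delta_{10}\ge\Gamma(q)\bar T-o(1)\ge\Gamma(q)(\ln q)^2-o(1).
$$

*For every limiting value of $q$ in $(0,1)$ there are such sequences, with suitable $a,b$ and only three channels. For any $\epsilon'>0$ they can be chosen so that $k\Delta_{10}\le(1+\epsilon')\Gamma(q)\bar T$ for large $k$.*

## V. Asymptotic limit formulas and broad profiles

As $k\to\infty$, Eq. (9) reduces to

$$
\mu_{2n}=\sum_\pi t(G_\pi,W), \tag{16}
$$

where $x$ may have any distribution on $[0,1]$. These are moments of the graphon laws of [8]. In subsections A–C, the quantities $q$ and $\Delta_{2n}$ refer to Eq. (16). It is convenient to write

$$
W=e^{-p(1+ss')},\qquad p=\frac{ab}{a+b},\qquad s=\frac{ax-b(1-x)}{\sqrt{ab}}\in\Big[-\sqrt{b/a},\sqrt{a/b}\Big].
$$

### A. One-sided profiles

Call a profile *one-sided* if $s\ge0$ on all its channels, or $s\le0$ on all of them. Equivalently, $i/M_1-j/M_2$ does not change sign.

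Then $W$ is nonincreasing in both $|s|$ and $|s'|$. Harris's inequality, which says that monotone functions of independent variables are positively correlated, gives $t(K_3,W)\ge q^3$. Hence

$$
\Delta_6\ge3\operatorname{Var}\big(\mathbb E_{s'}W(s,s')\big).
$$

If $s$ is not constant, the function on the right is strictly monotone, and so $\Delta_6>0$.

### B. Formulas for the cumulants

Expand each factor in Eq. (16) as $1-(1-W)$, and group the resulting subgraphs by connected components. The moment–cumulant relation gives the classical cumulants

$$
\kappa_{2n}=\sum_Fc(F)(-1)^{e(F)}\,t(F,1-W). \tag{17}
$$

The sum is over connected unlabelled graphs $F$ on $n$ vertices. The integer $c(F)$ counts the copies of $F$ in all the $G_\pi$. It equals $(2n-1)!!$ times the number of labellings of $F$, times the probability that $n$ independent uniform chords cross along every edge of $F$. We need it for trees and for graphs with one cycle.

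A chord that cuts off a fraction $y$ of the circle is crossed by a random chord with probability $d=2y(1-y)$. Two random chords form a triangle with it with probability $d^2/2$. They form a path starting from it, in a given order, with probability

$$
d_2=2\int_0^y\!\!\int_y^1d(t-r)\,dt\,dr=\frac d3+\frac{d^2}6 .
$$

For uniform $y$, the averages of $d^2,d^3,d^4$ are $2/15$, $2/35$ and $8/315$.

Two random chords cut the circle into arcs $\alpha_1,\dots,\alpha_4$, with $\langle\prod\alpha_j^{n_j}\rangle=3!\prod n_j!/(3+\sum n_j)!$. Let $d,d'$ be their crossing probabilities, and let $X$ be the probability that a third chord crosses both.

- With probability $1/3$ the two chords cross. Then $X=2(\alpha_1\alpha_3+\alpha_2\alpha_4)$, $d=2(\alpha_1+\alpha_2)(\alpha_3+\alpha_4)$ and $d'=2(\alpha_2+\alpha_3)(\alpha_4+\alpha_1)$.
- Otherwise $X=2\alpha_1\alpha_3$ and $d=2\alpha_1(1-\alpha_1)$.

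These formulas give the following table.

| $n$ | $F$ | labellings | probability | $c(F)$ |
|---|---|---|---|---|
| 3 | path | 3 | $\langle d^2\rangle=2/15$ | 6 |
| 3 | triangle | 1 | $\langle d^2\rangle/2=1/15$ | 1 |
| 4 | star | 4 | $\langle d^3\rangle=2/35$ | 24 |
| 4 | path | 12 | $\langle dd_2\rangle=17/315$ | 68 |
| 4 | triangle with a leaf | 12 | $\langle d^3\rangle/2=1/35$ | 36 |
| 4 | 4-cycle | 3 | $\langle X^2\rangle=1/35$ | 9 |
| 5 | star | 5 | $\langle d^4\rangle=8/315$ | 120 |
| 5 | fork (arms of length 1, 1, 2) | 60 | $\langle d^2d_2\rangle=22/945$ | 1320 |
| 5 | path | 60 | $\langle d_2^2\rangle=62/2835$ | 1240 |
| 5 | triangle, two leaves at one vertex | 30 | $\langle d^4\rangle/2=4/315$ | 360 |
| 5 | triangle with a two-edge tail | 60 | $\langle d^2d_2\rangle/2=11/945$ | 660 |
| 5 | triangle, leaves at two vertices | 60 | $\langle dd'X\,1_{\rm cross}\rangle=1/81$ | 700 |
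| 5 | 4-cycle with a leaf | 60 | $\langle dX^2\rangle=1/81$ | 700 |

The 5-cycle follows by subtraction. The tenth $q$-normal moment is

$$
42+120q+180q^2+195q^3+165q^4+117q^5+70q^6+35q^7+15q^8+5q^9+q^{10}.
$$

Its coefficient of $(q-1)^5$ is 2994, and this counts all five-edge subgraphs. The disconnected ones have an isolated chord. They number $\binom{10}2\cdot10=450$, where 10 is the corresponding coefficient in the eighth moment. So the 5-cycle has $c(F)=2994-450-360-660-700-700=124$.

### C. Expansion near $q=1$

Fix $R\ge1$, assume $1/R\le a/b\le R$, and let $p$ be small. **In this subsection constants depend only on $R$.** Put $\bar s=\mathbb Es$ and $\xi=s-\bar s$, and let $\lambda=\operatorname{Var}s>0$.

We apply Section II C, in the variable $s$, to

$$
K=\frac{1-W}{1-q}=\frac{f(ss')}{\mathbb Ef(ss')},\qquad f(t)=\frac{1-e^{-p(1+t)}}p .
$$

The function $f(t)-1-t$ and its first three derivatives are $O(p)$. Hence $\mathbb Ef=1+\bar s^2+O(p)$. Taylor expansion at $s'=0$ gives $\mathbb E_{s'}[s'f'(ss')]=\bar s+O(p(|\bar s|+\lambda))$. Integrating in $s$,

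$$
g=\frac{\bar s\,\xi}{\mathbb Ef}+O\big(p(|\bar s|+\lambda)\rho\big). \tag{18}
$$

Let $\hat\kappa_{2n}$ be the cumulant minus its $q$-normal value. By Eq. (17),

$$
\hat\kappa_{2n}=\sum_Fc(F)(q-1)^{e(F)}\,[t(F,K)-1]. \tag{19}
$$

Note that $\hat\kappa_{2n}=\Delta_{2n}$ whenever all the lower $\Delta$'s vanish.

Suppose $\Delta_6=0$. Equations (3) and (19) give $6\gamma^2=O(p(\gamma^2+\lambda^3))$, so $\gamma^2=O(p\lambda^3)$. Equation (18) then forces

$$
\bar s=\beta\sqrt p\,\lambda\quad\text{with }\beta\text{ bounded}. \tag{20}
$$

Now take any distribution satisfying Eq. (20). We have $1-q=p(1+O(p))$ and

$$
g=\bar s\xi+O(p\lambda\rho),\qquad U=\xi\xi'+O(p\rho\rho').
$$

A term with $j\ge1$ $g$-legs is therefore $O(p^{j/2}\lambda^{j+1})$. A nontrivial, nonvanishing term with at most one $g$-leg must contain a cycle of $U$'s. We treat three kinds of graph $F$.

- **Trees.** The terms with exactly two $g$-legs are the paths $g,U,\dots,U,g$ of length $\ell\ge2$. Each contributes $p\beta^2\lambda^{\ell+1}+O(p^{3/2}\lambda^3)$. Terms with more $g$-legs are within this error.
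- **Graphs with one cycle, of length $\ell$.** Here $t(F,K)-1=\lambda^\ell+O(\sqrt p\,\lambda^3)$.
- **All others.** Here $e(F)\ge n+1$ and $t(F,K)-1=O(\lambda^3)$.

The sums $\sum_{\rm paths}\lambda^{\ell-2}$ for the six trees, in the order of the table, are $1$, $3$, $2+\lambda$, $6$, $4+2\lambda$ and $3+2\lambda+\lambda^2$. Substituting in Eq. (19),

$$
\begin{aligned}
\hat\kappa_6&=p^3\lambda^3\big[6\beta^2-1+O(\sqrt p)\big],\\
\hat\kappa_8&=p^4\lambda^3\big[36+9\lambda-\beta^2(208+68\lambda)+O(\sqrt p)\big],\\
\hat\kappa_{10}&=p^5\lambda^3\big[\beta^2(9720+5120\lambda+1240\lambda^2)-1720-700\lambda-124\lambda^2+O(\sqrt p)\big].
\end{aligned} \tag{21}
$$

The errors are uniform in the distribution, including as $\lambda\to0$.

If $\Delta_6=0$, then $\beta^2=1/6+O(\sqrt p)$, and the second bracket is $(4-7\lambda)/3+O(\sqrt p)$. If also $\Delta_8=0$, then $\lambda=4/7+O(\sqrt p)$. The third line becomes

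$$
\Delta_{10}=p^5\lambda^3\Big[\frac{716}{49}+O(\sqrt p)\Big]. \tag{22}
$$

So for small $p$, only a point mass can have $D=0$.

### D. Lower bound without concentration

Return to finite $k$. Suppose either that the profiles are one-sided, or that $a_+\le Ra_-$ with $a_+$ small enough for Eq. (22) to be positive.

For large $k$, $D$ is then bounded below by a positive constant on the profiles with $\operatorname{Var}x\ge\eta$. Otherwise, compactness would give a limit of $(a,b,w)$ with $\operatorname{Var}x\ge\eta$ and $D=0$. Subsections A and C exclude this. Together with Theorem 1, this proves Eq. (14) for all these profiles.

The bound also passes to distribution functions. The noncommutative Khintchine inequality [15] states that a centred Gaussian Hermitian matrix satisfies $\overline{\operatorname{tr}H^{2n}}\le(2n-1)!!\operatorname{tr}(\overline{H^2})^n$. Since $\overline{H^2}$ is a scalar, $\mu_{2n}\le(2n-1)!!$. Every $q'$-normal with $0\le q'\le1$ obeys the same bound. Both laws therefore have mass at most $2e^{-L^2/2}$ outside $[-L,L]$.

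Let $d_K$ be the Kolmogorov distance from the standardized averaged density to the nearest of these $q'$-normals. Integration by parts bounds the differences of the first ten moments, and the fourth moment bounds $|q-q'|$. We obtain

$$
D\le CL^{10}\big(d_K+e^{-L^2/2}\big)\qquad(L\ge1). \tag{23}
$$

Taking $L=2\sqrt{\ln k}$ completes the proof of the following theorem.

**Theorem 3.** *For every $R\ge1$ there is $\epsilon_R>0$ with the following property. Assume Eq. (2) and one of these conditions:*

*(A) $\operatorname{Var}x\le\eta$, with $\eta$ as in Theorem 1;*

*(B) the profile is one-sided;*

*(C) $a_+\le\min(Ra_-,\epsilon_R)$, with no restriction on the variances.*

*Then for all large $k$,*

$$
D\ge\frac ck,\qquad d_K\ge\frac c{k(\ln k)^5},\qquad |\Delta_{2n}|\le C_nD\quad\text{for every }n .
$$

*In particular, under these conditions, convergence of the first ten moments to those of a $q$-normal implies weak convergence of the averaged density to that $q$-normal.*

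### E. Ensembles that pass the eighth moment test and are not $q$-normal

Fix limiting values of $a,b$ with ratio between $1/R$ and $R$, and with $p$ small. Let $\varsigma$ take the two values $-\sqrt{b/a}$ and $\sqrt{a/b}$ with mean zero. Its variance is 1. Put

$$
s=\beta\sqrt p\,\lambda+\sqrt\lambda\,\varsigma,\qquad (\beta,\lambda)\in[\tfrac13,\tfrac12]\times[\tfrac12,\tfrac23].
$$

For small $p$ both atoms lie in the allowed interval. Define

$$
f_1=\frac{\hat\kappa_6}{p^3\lambda^3},\qquad f_2=\frac{\hat\kappa_8}{p^4\lambda^3}+\frac{208+68\lambda}6f_1 .
$$

By Eq. (21), $f_1=6\beta^2-1+O(\sqrt p)$ and $f_2=(4-7\lambda)/3+O(\sqrt p)$. So $f_1$ has strictly opposite signs on the two sides of the rectangle where $\beta$ is extreme. Likewise $f_2$ has strictly opposite signs where $\lambda$ is extreme.

At finite $k$, divide each atom between its two neighbouring channels by linear interpolation. The resulting $f_1,f_2$ are continuous on the rectangle, and they converge uniformly by Eq. (9). The Poincaré–Miranda theorem gives a common zero for all large $k$.

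Every limit point of these zeros satisfies Eq. (22) with $\lambda\ge1/2$, so $\Delta_{10}\ge p^5$ for large $k$. Equation (23), with a large fixed $L$, then bounds $d_K$ from below.

**Theorem 4.** *Let $a,b$ converge to positive limits whose ratio lies in $[1/R,R]$, and whose $p=ab/(a+b)$ is small enough in terms of $R$. For all large $k$ there is an ensemble with at most four channels for which*

$$
\Delta_6=\Delta_8=0,\qquad \Delta_{10}\ge p^5,\qquad d_K\ge c(p)>0 .
$$

*Hence ten moments cannot be replaced by nine in the last statement of Theorem 3.*

## VI. Extension to two species boson systems

For bosons, take $\Lambda(N,m,i)=\binom mi\binom{N+m-1}i$ and $M=m(1+m/N)$. Assume that $m/N$ is bounded for each species, and let the constants depend on this bound. Only Section III needs modification.

Consider one sp state with weight $z^{\text{occupation}}$, so that its mean occupation is $\bar n=z/(1-z)$. Put $E_{cc'}=1$ if the annihilation end of colour $c'$ lies to the left of the creation end of colour $c$, and $E_{cc'}=0$ otherwise. Let $\mathbf J$ be the all-ones matrix and $\mathbf t=\operatorname{diag}(t_c)$.

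Wick's theorem expresses the averages on this sp state as permanents of $E+\bar n\mathbf J$ with repeated rows and columns. MacMahon's master theorem sums them to

$$
\frac1{(1-z)\det[1-\mathbf t(E+\bar n\mathbf J)]}=\frac1{P_0-zP_1},
$$

where $P_0=\det(1-\mathbf tE)$ and $P_1=\det[1+\mathbf t(\mathbf J-E)]$. The equality holds because $\mathbf J$ has rank one.

Raise this to the power $N$, extract the coefficient of $z^m$, and divide by the dimension. We recover Eq. (5) with $h=-(N+m)$, an instance of the $N\to-N$ symmetry used in [5].

The matrix $E$ restricted to the particle colours is nilpotent, and so is $\mathbf J-E$ restricted to the hole colours. Hence every nonconstant monomial of $P_0$ contains a hole colour, and every one of $P_1$ contains a particle colour. The linear part of $P_1$ is the sum of the particle variables, and that of $P_0$ is minus the sum of the hole variables.

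Rescale these variables by $m$ and $N+m$. Since $M\le Cm$, the estimates of Section III A apply. In Section III B the Casimir becomes $\mathcal C=M(N-1)$, and the estimates for $y$ and $\omega$ are unchanged. Thus Proposition 1 and Theorems 1–4 hold for bosons at bounded density.

## VII. Conclusions

In the scaling of Eq. (2), the variances used in [5] give moments that are $q$-normal up to errors of order $1/k$. Under any of the conditions of Theorem 3, no other choice of variances improves this order. Tuning can remove the sixth and eighth moment errors completely, but an error then remains in the tenth.

Near $q=1$, even exact agreement of the sixth and eighth moments does not imply a $q$-normal limit. Neither the test made in [5] nor the further test proposed there is therefore conclusive for general variances. This is consistent with the 1% numerical agreement reported in [5] for small systems.

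One case is not settled here: broad profiles that are not one-sided, when $q$ is not close to 1. By the argument of Section V D, Theorem 3 would extend to them if $D=0$ in Eq. (16) always forced $x$ to be constant. We have also not computed $\eta$ or $\epsilon_R$, or determined whether the logarithm in the bound on $d_K$ is needed.
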